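\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\sgn}{\operatorname{sgn}}

\title{Which Covariates Affect Survival?\\ Sharp Limits for High Dimensional Inference\\ under Misspecified Hazards and Censoring}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A misspecified Cox model can confuse covariates that affect failure with covariates that only affect censoring. We determine how well any method can tell them apart when the covariate distribution is known, the failure hazard is arbitrary, and the censoring hazard is merely bounded. A test based on the earliest failures controls the family-wise error rate in finite samples, in every dimension and without sparsity, and it detects Cox coefficients of order $n^{-1/3}$. We derive the exact asymptotic power envelope, in which a third moment of the covariate replaces the Fisher information, and give a test that attains it. Assuming that the hazards depend on only logarithmically many covariates does not raise the envelope. For recovering $s$ active binary covariates we find the sharp threshold, which is of order $(\log s/n)^{1/3}$. If both hazards are proportional, with arbitrary bounded regression functions, the minimax rate against Cox models with analytic baselines is exactly $\log n/\sqrt n$.

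\medskip
\noindent\textbf{Keywords:} Cox regression, dependent censoring, high dimension, power envelope, robust inference, variable selection
\end{abstract}

\section{Introduction}

Genomic and clinical studies record thousands of covariates per patient, and the first question asked of such data is which of them affect survival. The usual tool is the model of \citet{cox}, for which de-biased Lasso methods provide tests with many covariates \citep{fang,yu,xia}. Since this model is seldom correct, \citet{kong} extended the robust inference of \citet{linwei} to high dimensions. They also explained what a significant coefficient then means. Let $S_{\lambda_0}$ and $S_{C_0}$ index the covariates that influence the true failure hazard and the censoring distribution. Under a conditional mean condition on the design, they proved that the support $S_0$ of the pseudo-true Cox parameter satisfies
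\begin{equation}\label{incl}
S_0\subseteq S_{\lambda_0}\cup S_{C_0}.
\end{equation}

The set of scientific interest is $S_{\lambda_0}$, but $S_{C_0}$ cannot be removed from (\ref{incl}); see Example~\ref{ex}. The difficulty arises even in randomized trials \citep{kongslud,dirienzo}. Existing valid tests rely on a correct hazard model \citep{vanlancker}, assume that censoring is independent of failure within treatment arms \citep{lismall}, or test all covariates jointly \citep{fernandez}. Methods that use a known covariate distribution \citep{candes} need no outcome model, but when applied to the observed time and event indicator they also target $S_{\lambda_0}\cup S_{C_0}$. One might expect that nothing better is possible. Censoring distorts the covariate distribution in the risk set by an unknown function of all covariates, and unknown functions of this kind rule out uniformly consistent estimation \citep{robinsritov} and nontrivial tests of conditional independence \citep{shahpeters}.

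In this paper we show that $S_{\lambda_0}$ can nevertheless be inferred, and we find the exact price. We take the covariate distribution as known, leave the failure hazard arbitrary, and assume only that the censoring hazard is at most $\Gamma$. Theorem~\ref{thm:select} gives a selected set $\widehat S$ with $\Pp(\widehat S\subseteq S_{\lambda_0})\ge1-\alpha$ for all $n$ and $p$. Our main result, Theorem~\ref{thm:env}, gives the largest power that any valid test can have. For instance, let the data follow a Cox model $\lambda(t)\exp(X^T\beta)$ with independent censoring, and let $W_j=X_j-\E(X_j\mid X_{-j})$ be conditionally symmetric. Then the best power for covariate $j$ is asymptotically
\begin{equation}\label{headline}
\Phi\big(\sqrt{I_n}-z_\alpha\big),\qquad I_n=\frac{2\lambda(0)}{3\Gamma}\,n|\beta_j|^3\,\E\big\{e^{X^T\beta}|W_j|^3\big\}.
\end{equation}
Theorem~\ref{thm:recover} shows that, for $s$ active binary covariates, exact recovery has a sharp threshold at $I_n=2\log s$. Theorem~\ref{thm:ph} treats the case in which both hazards are proportional and only the regression form is unknown. The optimal rate then improves to $\log n/\sqrt n$. To our knowledge, these are the first optimality results for variable selection under covariate-dependent censoring that allow both hazards to be arbitrary functions of the covariates.

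Several ingredients have precedents. Identification of covariate effects at time zero is classical in mixed proportional hazards and competing risks models \citep{heckman,abbring}. It is known there to be irregular \citep{hahn}, and \citet{horowitz} estimates by extrapolating to zero. Our worst-case weighting resembles the sensitivity analysis of \citet{rosenbaum}, and clipping a likelihood ratio goes back to \citet{huber}. Optimal one-sided tests with bounded bias are developed for regression by \citet{armstrong}. We screen and test on separate subsamples as in \citet{wasserman}, and use e-values \citep{vovk}. Hiding a latent variable inside observed covariates is the device of \citet{robinsritov} and \citet{shahpeters}. We also note that \citet{song} recently obtained a cube-root support boundary, without constants, in a Gaussian selection model. Our main technical novelty is a construction of null models with bounded hazards that imitate a Cox model over the whole follow-up period, except for exactly the part that the optimal test detects.

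\section{Robust early-failure tests}

Let $T$ be a failure time, $X=(X_1,\dots,X_p)^T\in[-1,1]^p$ a covariate vector, and $C\le\tau$ a censoring time, where $\tau$ is the end of the study. We observe $n$ independent copies of $(Y,\Delta,X)$, with $Y=\min(T,C)$ and $\Delta=1(T\le C)$. The law of $X$ is known and may vary with $n$. Write $\lambda_0(t\mid X)$ for the true failure hazard and $c_0(t\mid X)$ for the censoring hazard on $[0,\tau)$. The hypotheses of interest are
\[
H_j:\quad T\text{ is independent of }X_j\text{ given }X_{-j},
\]
and $S_{\lambda_0}$ is the set of $j$ for which $H_j$ is false. Throughout, $0<\alpha<1/2$ and $z_\alpha=\Phi^{-1}(1-\alpha)$.

Let $\cP$ be the class of all laws of $(T,C,X)$, with the given law of $X$, such that
\begin{equation}\label{cens}
\Pp(C\ge t\mid T,X)\ge e^{-\Gamma t},\qquad 0\le t\le\tau .
\end{equation}
Let $\cP_L\subset\cP$ be the subclass in which $T$ and $C$ are independent given $X$, $\lambda_0\le L$ and $c_0\le\Gamma$. The tests in this section are valid over $\cP$. Our lower bounds apply to tests that need only be valid over $\cP_L$.

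\begin{example}\label{ex}
Let the covariates be independent and centered, with $X_1$ uniform on $[-1,1]$ and $X_2=\pm1$. Take $\lambda_0=\exp(X_1^2)$, as in Example 1 of \citet{kong}, and $c_0=X_1^2(1+X_2)/2$. By (\ref{incl}) and symmetry in $X_1$, only the second pseudo-true coefficient can be nonzero. The population score for $X_2$ at $\beta=0$ is $\int_0^\tau \Pp(Y\ge t)\,\mathrm{Cov}(X_2,e^{X_1^2}\mid Y\ge t)\,dt$. This is negative because $\E(X_2\mid X_1,Y\ge t)=-\tanh(tX_1^2/2)$. Hence $S_0=\{2\}$, whereas $S_{\lambda_0}=\{1\}$.
\end{example}

By time $t$, censoring can have distorted the known covariate distribution by a factor of at most $e^{\Gamma t}$. We allow for the worst such distortion. For a bounded score $\psi(t,x)$ that vanishes for $t>\tau$, with positive and negative parts $\psi_+$ and $\psi_-$, define
\begin{equation}\label{U}
U(\psi)=\Delta\big\{\psi_+(Y,X)-e^{\Gamma Y}\psi_-(Y,X)\big\}.
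\end{equation}

\begin{lemma}\label{lem:valid}
Under any law in $\cP$, we have $\E U(\psi)\le\E\psi(T,X)$. In particular, $\E U(\psi)\le0$ if $H_j$ holds and $\E\{\psi(t,X)\mid X_{-j}\}=0$ for all $t$.
\end{lemma}

For variable selection, split the sample into parts of sizes $n_1=\lfloor n/2\rfloor$ and $n_2=n-n_1$. From the first part choose a candidate set $\widetilde S$ of size $\tilde s$ by any rule. One may use the de-sparsified Lasso of \citet{kong}, keep all covariates, or take
\begin{equation}\label{screen}
\widetilde S=\Big\{j:\Big|\frac1{n_1}\sum_{i\le n_1}\Delta_iW_{ij}\Big|\ge\sqrt{8\log(4p/\alpha)/n_1}\Big\},\qquad W_j=X_j-\E(X_j\mid X_{-j}).
\end{equation}
If $\widetilde S$ is empty, select nothing. Otherwise put $h_0=\min(\tau,1/\Gamma,1/12)$ and $h=\min[h_0,\{\log(2\tilde s/\alpha)/n_2\}^{1/3}]$. With $\psi_j^{\pm}(t,X)=\pm hW_j1(t\le h)$, define
\begin{equation}\label{Shat}
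E_j^\pm=\prod_{i>n_1}\{1+U_i(\psi_j^\pm)\},\qquad \widehat S=\{j\in\widetilde S:\max(E_j^+,E_j^-)\ge2\tilde s/\alpha\}.
\end{equation}

For the most powerful test of a single $H_j$ we need a finer score. Write $Z=X_{-j}$, and suppose we want power against a log hazard ratio $bA$, where $b>0$ and $A=\eta(X)\in[-1,1]$. The Cox model corresponds to $A=\pm X_j$. For $w\ge0$, let $u_w=u_w(Z)$ be the smallest solution $u$ of
\begin{equation}\label{balance}
\E\{(A-u)_+\mid Z\}=\E\{(u-w-A)_+\mid Z\},
\end{equation}
and let $[A]_w$ be the point of the interval $[u_w-w,u_w]$ nearest to $A$. Define
\begin{equation}\label{psi}
\psi^*(t,X)=b\big(A-[A]_{\Gamma t/b}\big)1(t\le h_b),\qquad h_b=2b/\Gamma .
\end{equation}
We reject $H_j$ when
\begin{equation}\label{test}
\sum_{i=1}^nU_i(\psi^*)>z_\alpha\Big\{b+\sum_{i=1}^nU_i(\psi^*)^2\Big\}^{1/2}.
\end{equation}
The extra term $b$ guards against laws with very few early failures. If $W=A-\E(A\mid Z)$ is conditionally symmetric, then $\psi^*=\sgn(W)(b|W|-\Gamma t/2)_+$. In other words, the usual score is soft-thresholded at a level that grows linearly with the failure time.

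\section{Theoretical properties}

\subsection{Selection of Active Variables}

The procedure (\ref{Shat}) responds to the early effect $\theta_j(h)=h^{-1}\int_0^h\E\{W_j\lambda_0(t\mid X)\}\,dt$. Unlike the pseudo-true Cox coefficient, this quantity vanishes outside $S_{\lambda_0}$ whatever the censoring.

\begin{theorem}\label{thm:select}
Let $n\ge2$ and let the law of the data be in $\cP$. For each $K$ there are constants $K_1,K_2$, depending only on $K,\Gamma,\tau$, such that the following hold.
\begin{enumerate}
\item[(a)] For every screening rule, $\Pp(\widehat S\subseteq S_{\lambda_0})\ge1-\alpha$.
\item[(b)] If $\lambda_0\le K$, then with probability at least $1-\alpha/2$ the set $\widehat S$ contains every $j\in\widetilde S$ with $|\theta_j(h)|\ge K_1h$.
\item[(c)] Suppose $\lambda_0(t\mid X)=\lambda(t)e^{X^T\beta}$, with $1/K\le\lambda\le K$, $|X^T\beta|\le K$ and $\min_j\E W_j^2\ge1/K$. Let $s=|S_{\lambda_0}|\ge1$ and let $\beta_{\min}$ be the smallest nonzero $|\beta_j|$. Then $\Pp(\widehat S=S_{\lambda_0})\ge1-2\alpha$ if all covariates are kept and $\beta_{\min}\ge K_2\{\log(2p/\alpha)/n\}^{1/3}$. The same holds if (\ref{screen}) is used, $C$ happens to be independent of $(T,X)$, and
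\[
\beta_{\min}\ge K_2\Big[\Big\{\frac{\log(4p/\alpha)}n\Big\}^{1/2}+\Big\{\frac{\log(2s/\alpha)}n\Big\}^{1/3}\Big].
\]
\end{enumerate}
\end{theorem}

The design enters only through the means $\mu_j=\E(X_j\mid X_{-j})$, and these may be estimated. Suppose $\lambda_0\le L$, and let $\widehat\mu_j\in[-1,1]$ be computed from the first part of the sample, with $L_1$ error at most $h/L$ for each $j\in\widetilde S$. Under $H_j$, Lemma~\ref{lem:valid} gives $\E U(\psi_j^\pm)\le h^3$, so that $\E E_j^\pm\le2\tilde s/\alpha$. Part (a) therefore remains true if the threshold in (\ref{Shat}) is squared. A nodewise Lasso with error of order $(s_j\log p/n)^{1/2}$ is accurate enough when $s_j\log p=o(n^{1/3})$.

\subsection{Asymptotic Power Envelope}

We now fix $j$ and let $n\to\infty$. The dimension $p$ and the functions $g$ and $\eta$ below may vary with $n$.

\begin{assumption}\label{as:rich}
There are a set $\mathcal M\not\ni j$ and a function $\kappa$ of $X_{\mathcal M}$ with finitely many values such that $\varepsilon_n:=n^2\,\Pp\{\kappa(X)=\kappa(X')\}\to0$, where $X'$ is an independent copy of $X$.
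\end{assumption}

\begin{assumption}\label{as:haz}
$\lambda_0(t\mid X)=\lambda(t)g(Z)\exp(bA)$, where $0<b=b_n\to0$, $|\log g|\le K$, $\E\,\mathrm{Var}(A\mid Z)\ge1/K$, and $\lambda$ is a fixed positive continuous function on $[0,\tau]$.
\end{assumption}

\begin{assumption}\label{as:cens}
$C$ is independent of $(T,X)$, and its hazard is a fixed continuous function $c$ with $0<c<\Gamma$ on $[0,\tau]$.
\end{assumption}

Assumption~\ref{as:rich} is used only for lower bounds. It holds if some other covariate is continuously distributed, or if the other covariates include $3\log_2n$ independent fair binary variables. Assumptions~\ref{as:haz} and~\ref{as:cens} describe the law $P$ at which power is evaluated, and play no role in validity. They include correctly specified Cox models with independent censoring, so the lower bounds hold even for the most favorable data.

Define
\begin{equation}\label{info}
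I_n=\frac{nb^3\lambda(0)}{\Gamma}\;\E\Big\{g(Z)\int_0^2\big(A-[A]_w\big)^2dw\Big\}.
\end{equation}
In the symmetric case the integral equals $2|W|^3/3$, which gives (\ref{headline}) up to a factor $1+o(1)$. Lemma~\ref{lem:mom} describes our statistic under $P$. Lemma~\ref{lem:lf} shows that the same score is, to first order, all that separates $P$ from the null hypothesis.

\begin{lemma}\label{lem:mom}
Under Assumptions \ref{as:haz} and \ref{as:cens}, $I_n\asymp nb^3$, and each of $n\E U(\psi^*)$, $n\E U(\psi^*)^2$ and $n\E\{\Delta\psi^*(Y,X)^2\}$ equals $I_n\{1+o(1)\}$.
\end{lemma}

\begin{lemma}\label{lem:lf}
Under Assumptions \ref{as:rich}--\ref{as:cens}, there are a constant $L$ and, for large $n$, a law $Q$ of $(Y,\Delta,X)$ such that
\[
dQ/dP=1-\Delta\psi^*(Y,X)+\cO(b^2)
\]
uniformly, and such that $Q^n$ is within total variation distance $\varepsilon_n$ of a mixture of $n$-sample laws from $\cP_L$ that satisfy $H_j$.
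\end{lemma}

\begin{theorem}\label{thm:env}
Suppose that Assumptions \ref{as:rich}--\ref{as:cens} hold and $I_n\to I\in[0,\infty]$.
\begin{enumerate}
\item[(a)] The test (\ref{test}) has size at most $\alpha+o(1)$, uniformly over the laws in $\cP$ that satisfy $H_j$. If $I>0$, its power at $P$ tends to $\Phi(\sqrt I-z_\alpha)$.
\item[(b)] Any test with size at most $\alpha+o(1)$ over the laws in $\cP_L$ that satisfy $H_j$ has power at most $\Phi(\sqrt I-z_\alpha)+o(1)$ at $P$.
\end{enumerate}
If the covariates are independent, (b) requires validity only at laws whose two hazards depend on $X_j$, $X_{\mathcal M}$ and the covariates entering $g$ and $\eta$.
\end{theorem}

Two standard assumptions thus turn out not to help. The envelope is the same over $\cP$ and $\cP_L$, so assuming that $T$ and $C$ are independent given $X$ gains no power. Sparsity gains none either. With independent fair binary covariates, the least favorable hazards involve only $\cO(\log n)$ more covariates than $P$ does. For $p$ polynomial in $n$, this is far below the $o(\sqrt n/\log p)$ permitted in de-biased Lasso theory. Our tests use only the effect present at time zero, and the next result shows that this is unavoidable.

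\begin{corollary}\label{cor:delay}
Let Assumptions \ref{as:rich} and \ref{as:cens} hold, and let $\lambda$ and $g$ be as in Assumption \ref{as:haz}. There is a constant $\epsilon>0$ with the following property. If $\lambda_0(t\mid X)=\lambda(t)g(Z)e^{\eta(t,X)}$ with $\eta(0,\cdot)=0$ and $|\partial_t\eta|\le\epsilon$, then every level $\alpha$ test of $H_j$ over $\cP_L$ has power at most $\alpha+\varepsilon_n$.
\end{corollary}

The quantity $I_n$ also determines when the whole active set can be recovered.

\begin{theorem}\label{thm:recover}
Let $X$ be uniform on $\{-1,1\}^p$ with $p\ge2+3\log_2n$, and let Assumption \ref{as:cens} hold. Let $\lambda_0(t\mid X)=\lambda(t)e^{X^T\beta}$, with $\lambda$ as in Assumption \ref{as:haz}, where $\beta$ has $s\to\infty$ nonzero entries of absolute value
\[
b=\rho\Big\{\frac{3\Gamma\log s}{\lambda(0)\,n}\Big\}^{1/3}
\]
for a fixed $\rho>0$, and $sb\le K$.
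\begin{enumerate}
\item[(a)] If $\rho<1$, every selection rule with family-wise error rate at most $\alpha$ over $\cP_L$ returns $S_{\lambda_0}$ with probability at most $\alpha+o(1)$.
\item[(b)] If $\rho>1$ and $\log p=o(nb^2)$, some rule with family-wise error rate at most $\alpha$ over $\cP$ returns $S_{\lambda_0}$ with probability tending to one. The rule uses $b$, but not the support or the signs of $\beta$.
\end{enumerate}
\end{theorem}

\subsection{Misspecified Regression Form}

A milder form of misspecification keeps proportional hazards and drops linearity. Fix $K\ge2$. Let $\cP^{\rm ph}$ consist of the laws under which $T$ and $C$ are independent given $X$ and
\[
\lambda_0(t\mid X)=\lambda(t)g(X),\qquad c_0(t\mid X)=c(t)k(X),\qquad |\log g|\le K,\quad|\log k|\le K .
\]
The baselines $\lambda$ and $c$ are arbitrary integrable functions, and $g$ and $k$ are arbitrary functions of all $p$ covariates. For the alternatives, fix $t_*\in(0,\tau]$. Let $\mathcal A(b)\subset\cP^{\rm ph}$ consist of the Cox models $g(X)=e^{X^T\beta}$ with $|\beta_j|\ge b$ whose baselines are analytic and bounded by $K$ on the complex disc $|t|\le t_*$, with $\lambda\ge1/K$ on $[0,t_*]$. This covers exponential and Gompertz baselines.

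\begin{theorem}\label{thm:ph}
Suppose that Assumption \ref{as:rich} holds and $\E W_j^2\ge1/K$.
\begin{enumerate}
\item[(a)] For each $\alpha'>0$ there are a constant $K_3$ and tests of $H_j$, of level $\alpha$ over $\cP^{\rm ph}$ for every $n$, whose power is at least $1-\alpha'$ on $\mathcal A(K_3\log n/\sqrt n)$ for large $n$.
\item[(b)] If $b=o(\log n/\sqrt n)$, every level $\alpha$ test of $H_j$ over $\cP^{\rm ph}$ has minimum power at most $\alpha+o(1)$ on $\mathcal A(b)$.
\end{enumerate}
\end{theorem}

The cost of not knowing $g$ and $k$ is therefore a factor $\log n$, even though they are too general to be estimated. The test in (a) regresses $W_j$ on the failure time with a polynomial of degree about $\log_2n$ and examines the intercept. Its critical value involves a search over null laws, for which we do not claim an efficient algorithm.

\section{Numerical illustration}

Consider a balanced binary covariate $X_j=\pm1$, so that the hazard ratio is $e^{2b}$, and let $g=1$. One-sided level $5\%$ and power $80\%$ require information $6.18$. If half of the subjects are observed to fail, a test that trusts the Cox model has information $nb^2/2$. If $\Gamma=\lambda(0)$, the optimal robust test has information $2nb^3/3$. Table~\ref{tab} evaluates these leading-order formulas; the entries are not simulation results. Robustness is affordable for moderate effects and expensive for small ones.

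\begin{table}[ht]
\centering
\caption{Approximate sample sizes from the asymptotic formulas.}\label{tab}
\begin{tabular}{lrrr}
\hline
Hazard ratio & 1.5 & 1.2 & 1.1\\
\hline
Cox model assumed correct & 300 & 1{,}500 & 5{,}400\\
Optimal test valid over $\cP$ & 1{,}100 & 12{,}000 & 86{,}000\\
\hline
\end{tabular}
\end{table}

\appendix
\section*{Appendix}
\renewcommand{\thesubsection}{A.\arabic{subsection}}
\setcounter{subsection}{0}

\subsection{Notations}

Constants in $\cO(\cdot)$ depend only on the fixed constants and functions in the statement being proved. They are uniform in $t,x,j,p$ and $n$. Given $X=x$, the law of $(Y,\Delta)$ is described by a failure sub-density and a censoring sub-density on $[0,\tau)$, together with an atom at $\tau$. In all constructions the failure hazard after $\tau$ is set to one.

A \emph{latent null} is a law of $(Y,\Delta,X)$ generated as follows. Let $V$ be uniform on $(0,1)$ and independent of $X$. Given $(X,V)$, let $T$ and $C$ be independent, with a failure hazard that depends only on $(t,Z,V)$ and a censoring hazard that may depend on $(t,X,V)$.

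With $\lambda,g,c$ as in Assumptions \ref{as:haz} and \ref{as:cens}, put $\lambda^\circ(t\mid z)=\lambda(t)g(z)$. Let $\Lambda^\circ$, $S^\circ$ and $f^\circ$ be the corresponding cumulative hazard, survival function and density, and let $G(t)=\exp(-\int_0^tc)$.

The orthonormal Legendre polynomials $\varphi_l$ on an interval $[0,t']$ satisfy $|\varphi_l|\le|\varphi_l(0)|=\{(2l+1)/t'\}^{1/2}$ there. We use two further facts about polynomials \citep{devore}. By Jackson's theorem, a function on $[0,\tau]$ with $r$ bounded derivatives is uniformly within $\cO(m^{-r})$ of a polynomial of degree $m$, which can be chosen to depend linearly on the function. A polynomial of degree $m$ that is bounded by one on $[0,\tau]$ has coefficients at most $e^{\cO(m)}$.

\subsection{Technical Lemmas}

\begin{lemma}\label{lem:clip}
The solution $u_w$ exists, $u_0=\E(A\mid Z)$ and $u_w\le1$. Both $u_w$ and $u_w-[A]_w$ are nondecreasing and $1$-Lipschitz in $w$. Moreover, $\E(A-[A]_w\mid Z)=0$, and $[A]_2=A$ almost surely.
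\end{lemma}

\begin{proof}
Let $\phi(u,w)$ be the left side of (\ref{balance}) minus the right side. It is continuous, nonincreasing in $u$ and nondecreasing in $w$. Also $\phi(u,w)\to\infty$ as $u\to-\infty$, and $\phi(1,w)\le0$. Hence $u_w=\min\{u:\phi(u,w)\le0\}$ exists, is at most $1$, and is nondecreasing. For $\delta>0$ we have $\phi(u+\delta,w+\delta)\le\phi(u,w)$, so $u_{w+\delta}\le u_w+\delta$. The function $u_w-[A]_w=\min\{(u_w-A)_+,w\}$ inherits both properties. Next, $\E(A-[A]_w\mid Z)=\phi(u_w,w)=0$, which also gives $u_0$. At $w=2$ the right side of (\ref{balance}) vanishes, and hence so does the left.
\end{proof}

\begin{lemma}\label{lem:hide}
Let $Q$ be a latent null and let Assumption \ref{as:rich} hold. Then $Q^n$ is within total variation distance $\varepsilon_n$ of a mixture of $n$-sample laws, each obtained by replacing $V$ in the two hazards by a fixed function of $X_{\mathcal M}$. Under each of these laws, $H_j$ holds and $T$ and $C$ are independent given $X$.
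\end{lemma}

\begin{proof}
Attach an independent uniform variable $V_l$ to each value $l$ of $\kappa$, replace $V$ by $V_{\kappa(X)}$, and mix over $(V_l)$. For fixed $(V_l)$ the failure hazard depends only on $(t,Z)$. If the $n$ subjects have distinct values of $\kappa$, they receive independent uniform variables. The conditional law of their outcomes given their covariates is then the same as under $Q^n$. The values fail to be distinct with probability at most $\varepsilon_n$.
\end{proof}

The next lemma is the core of the lower bounds. It shows that a latent null can tilt the failure sub-density by $e^{d}$, where initially $d$ may change as fast as the bound on the censoring hazard permits.

\begin{lemma}\label{lem:imitate}
There are positive constants $t_0,\epsilon_0,L$ with the following property. Let $d(t,x)$ be Lipschitz in $t$ with $d(0,x)=0$, and let $v(t,z)$ and $q_0(t\mid x)$ be measurable. Suppose that
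\begin{enumerate}
\item[(i)] $|d|$, $|v|$ and $|q_0-cGS^\circ|$ are at most $\epsilon_0$;
\item[(ii)] $0\le c-\partial_td\le\Gamma$ a.e.\ on $[0,t_0]$, and $|\partial_td|\le\epsilon_0$ a.e.\ on $[t_0,\tau]$.
\end{enumerate}
Then some latent null, with failure hazard at most $L$ and censoring hazard at most $\Gamma$, has failure sub-density $f^\circ Ge^{d-v}$ and censoring sub-density $q_0$.
\end{lemma}

\begin{proof}
Let $K'$ bound $\lambda^\circ$ and put $\xi=e^{-K'\tau}$. We take $\epsilon_0=t_0^2$ with $t_0$ small; the constants in $\cO(\cdot)$ below do not depend on $t_0$. Put $f^*=f^\circ e^{-v}$, which depends only on $(t,z)$ and is at most $2K'$.

\emph{Failure times.} Use $V$ to assign the subject to one of three classes, with probabilities
\[
\pi_1=4K't_0,\qquad\pi_2(z)=\int_{t_0}^\tau f^*\,dt+\xi/4,\qquad\pi_3(z)=1-\pi_1-\pi_2(z).
\]
Since $\int_0^\tau f^*\,dt\le(1-\xi)e^{\epsilon_0}$, we have $\pi_3\ge\xi/2$ for small $t_0$. On $[0,\tau]$, let the joint density of $T$ and the class be $f^*1(t\le t_0)$ for class 1, $f^*1(t>t_0)$ for class 2, and zero for class 3. Let $S_r(t\mid z)=\Pp(T\ge t,\text{class }r\mid z)$. Then $2K't_0\le S_1\le4K't_0$, $S_2\ge\xi/4$ and $S_3=\pi_3$. All failure hazards are therefore at most $L=\max(1/t_0,8K'/\xi)$. Also $S_1+S_2+S_3=S^\circ+\cO(\epsilon_0)$.

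\emph{Censoring in classes 1 and 2.} Use the survival functions $G_1=Ge^{d}$ and $G_2=Ge^{d_2}$, where $d_2(t,x)=(t/t_0)\,d(t_0,x)$ for $t\le t_0$ and $d_2=d$ afterwards. Recall that $c$ is bounded away from $0$ and $\Gamma$. By (ii), the hazard of $G_1$ lies in $[0,\Gamma]$. So does that of $G_2$, because $|\partial_td_2|\le t_0$. The densities $g_r=-\partial_tG_r$ satisfy $0\le g_1\le\Gamma$ and $g_2=cG+\cO(t_0)$.

\emph{Censoring in class 3.} Define $g_3=(q_0-S_1g_1-S_2g_2)/\pi_3$. Then
\[
\pi_3(g_3-cG)=\{q_0-cG(S_1+S_2+S_3)\}+S_1(cG-g_1)+S_2(cG-g_2)=\cO(t_0).
\]
Thus $G_3=1-\int_0^tg_3$ equals $G+\cO(t_0)$, and $g_3/G_3=c+\cO(t_0)$ lies in $[0,\Gamma]$ for small $t_0$.

The censoring sub-density is $\sum_rS_rg_r=q_0$. The failure sub-density is $f^*G_1$ on $[0,t_0]$ and $f^*G_2$ afterwards, and both equal $f^\circ Ge^{d-v}$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:valid}}

\begin{proof}
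On $\{T\le\tau\}$, (\ref{cens}) shows that $\pi=\Pp(\Delta=1\mid T,X)$ lies in $[e^{-\Gamma T},1]$. Hence
\[
\E U(\psi)=\E\{\pi\psi_+(T,X)-\pi e^{\Gamma T}\psi_-(T,X)\}\le\E\psi(T,X).
\]
Under $H_j$, the law of $X_j$ given $(T,X_{-j})$ is its law given $X_{-j}$. The second claim follows.
\end{proof}

\subsection{Proof of Lemma \ref{lem:mom}}

\begin{proof}
By Lemma~\ref{lem:clip}, the interval $[u_w-w,u_w]$ contains $\E(A\mid Z)$. With $W=A-\E(A\mid Z)$, this gives $|A-[A]_w|\ge(|W|-w)_+$. The integral in (\ref{info}) therefore lies between $|W|^3/3$ and $8$, and $I_n\asymp nb^3$.

Write $\psi=\psi^*$, so that $|\psi|\le2b$. For $t\le h_b$, the failure sub-density under $P$ is $f^\circ G\{1+bA+\cO(b^2)\}$, and $\psi_+-e^{\Gamma t}\psi_-=\psi-\Gamma t\psi_-+\cO(b^3)$. Hence
\[
\E U(\psi)=\int_0^{h_b}\E\{f^\circ G\,(\psi+bA\psi-\Gamma t\psi_-)\}\,dt+\cO(b^4).
\]
Put $w=\Gamma t/b$. Since $bA=\psi+b[A]_w$, we have $bA\psi=\psi^2+bu_w\psi_+-b(u_w-w)\psi_-$, which equals $\psi^2+bu_w\psi+\Gamma t\psi_-$. Now $\E(\psi\mid Z)=0$, and $f^\circ G$ and $u_w$ are functions of $(t,Z)$. Thus
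\[
\E U(\psi)=\int_0^{h_b}\E(f^\circ G\psi^2)\,dt+\cO(b^4).
\]
The same expansions give this value for $\E U(\psi)^2$ and $\E(\Delta\psi^2)$. Finally, $f^\circ G=\lambda(0)g(Z)\{1+o(1)\}$ on $[0,h_b]$, and the substitution $t=bw/\Gamma$ gives (\ref{info}).
\end{proof}

\subsection{Proof of Lemma \ref{lem:lf} and Corollary \ref{cor:delay}}

\begin{proof}
Put $R(t,x)=-\Lambda^\circ(t\mid z)(e^{bA}-1)$, so that $R=\cO(bt)$ and $\partial_tR=\cO(b)$. The failure and censoring sub-densities of $P$ are $p_1=f^\circ Ge^{bA+R}$ and $p_0=cGS^\circ e^{R}$. Let $\chi(t)$ be $0$ on $[0,h_b]$, $1$ on $[2h_b,\tau]$, and linear in between. With $w=\Gamma\min(t,h_b)/b$, set
\[
v=-bu_w+\int_0^{\min(t,h_b)}c,\qquad d=v+b[A]_w+\chi R,\qquad q_0=p_0 .
\]
Then $d(0,x)=0$, and $d$, $v$ and $q_0-cGS^\circ$ are $\cO(b)$. For $t<h_b$, Lemma~\ref{lem:clip} gives $c-\partial_td=b\,\partial_t(u_w-[A]_w)\in[0,\Gamma]$. For $t>h_b$, we have $\partial_td=\partial_t(\chi R)=\cO(b)$. So Lemma~\ref{lem:imitate} applies for large $n$. It yields a latent null $Q$ with censoring sub-density $p_0$ and failure sub-density
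\[
q_1=f^\circ Ge^{b[A]_w+\chi R}=p_1\exp\{-\psi^*-(1-\chi)R\}.
\]
Thus $q_1/p_1=1-\psi^*+\cO(b^2)$, with $q_1=p_1$ for $t\ge2h_b$. The atoms at $\tau$ differ by $\int(p_1-q_1)\,dt=\cO(b^2)$, and the atom under $P$ is bounded away from zero. This proves the formula for $dQ/dP$, and Lemma~\ref{lem:hide} completes the proof of Lemma~\ref{lem:lf}.

For the corollary, take $v=0$, $d=\eta-\int_0^t\lambda^\circ(e^\eta-1)$, and $q_0$ equal to the censoring sub-density of the alternative. For small $\epsilon$, Lemma~\ref{lem:imitate} shows that the observed law under the alternative is itself a latent null. Now apply Lemma~\ref{lem:hide}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:select}}

\begin{proof}
For (a) and (b), condition on the first part of the sample. Note that $|U(\psi_j^\pm)|\le2eh\le1/2$.

(a) If $H_j$ holds, Lemma~\ref{lem:valid} gives $\E E_j^\pm\le1$. Apply Markov's inequality to each of the at most $2\tilde s$ such products.

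(b) Since $|\theta_j(h)|\le2K$, the claim is empty when $h=h_0$, provided $K_1>2K/h_0$. So assume $n_2h^3=\log x$, where $x=2\tilde s/\alpha$. Choose the sign in $\psi_j^\pm$ to be that of $\theta_j(h)$. The failure sub-density is $\lambda_0(t\mid X)\{1+\cO(t)\}$, so $\E U=h^2|\theta_j(h)|+\cO(h^3)$ and $\E U^2=\cO(h^3)$. For $u\ge-1/2$ we have $(1+u)^{-1}\le1-u+2u^2$. Hence $\E(1+U)^{-1}\le\exp(-3h^3)$ if $|\theta_j(h)|\ge K_1h$ with $K_1$ large. By Markov's inequality, the product is below $x$ with probability at most $x\exp(-3n_2h^3)=x^{-2}$. Finally, $\tilde sx^{-2}\le\alpha/2$.

(c) If $\phi'\ge\phi_0>0$ on $[-K,K]$, then $\mathrm{Cov}\{X^T\beta,\phi(X^T\beta)\mid X_{-j}\}\ge\phi_0\mathrm{Var}(X^T\beta\mid X_{-j})$. It follows that
\begin{equation}\label{cov}
\sgn(\beta_j)\,\E\{W_j\phi(X^T\beta)\}\ge\phi_0|\beta_j|\,\E W_j^2 .
\end{equation}
With $\phi=\exp$ this gives $|\theta_j(h)|\ge K^{-2}e^{-K}|\beta_j|$. The first claim follows from (a) and from (b), applied with the bound $Ke^K$.

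If $C$ is independent of $(T,X)$, then $\Pp(\Delta=1\mid X)=\phi(X^T\beta)$, where $\phi(y)=1-\E\exp(-e^y\int_0^C\lambda)$. Since $\Pp(C=\tau)\ge e^{-\Gamma\tau}$, the derivative $\phi'$ is bounded away from zero on $[-K,K]$. Thus $\E(\Delta W_j)$ vanishes if $\beta_j=0$. Otherwise, by (\ref{cov}), it has the sign of $\beta_j$ and its size is at least a constant times $|\beta_j|$. By Hoeffding's inequality, with probability at least $1-\alpha/2$ every average in (\ref{screen}) differs from its mean by less than the threshold. For large $K_2$ we then have $\widetilde S=S_{\lambda_0}$, and (b) applies with $\tilde s=s$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:env}}

\begin{proof}
(a) Write $U_i=U_i(\psi^*)$, so that $|U_i|=\cO(b)$. Take any sequence of laws in $\cP$ satisfying $H_j$, and put $\sigma_n^2=b+n\E U^2$. Then $\mathrm{Var}(\sum U_i^2)=\cO(b^2\sigma_n^2)=\cO(b\sigma_n^4)$, so $(b+\sum U_i^2)/\sigma_n^2\to1$ in probability. By Lemmas~\ref{lem:valid} and~\ref{lem:clip}, $\sum U_i\le\sum(U_i-\E U)$. The variables $(U_i-\E U)/\sigma_n$ are $\cO(b^{1/2})$ and have total variance at most one. By Lindeberg's theorem, every subsequential limit of their sum is centered normal with variance at most one. Since $z_\alpha>0$, the size is at most $\alpha+o(1)$.

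Under $P$ with $0<I<\infty$, Lemma~\ref{lem:mom} and Lindeberg's theorem show that $\sum U_i$ converges to $\mathcal N(I,I)$ and $\sum U_i^2$ converges to $I$. This gives the stated power. If $I=\infty$, both sums are $I_n\{1+o_P(1)\}$ by Chebyshev's inequality, and the power tends to one.

(b) We may assume $I<\infty$. By Lemma~\ref{lem:lf}, the test rejects with probability at most $\alpha+o(1)$ under $Q^n$. Put $\ell=dQ/dP-1$. Then $\E\ell=0$ and $|\ell|=\cO(b)$. Since $\E|\Delta\psi^*|=\cO(b^2)$, we also have
\begin{equation}\label{ell}
n\E\ell^2=n\E(\Delta\psi^{*2})+\cO(nb^4)=I_n\{1+o(1)\}.
\end{equation}
Hence $\sum\log(1+\ell_i)$ converges to $\mathcal N(-I/2,I)$ under $P^n$. If $I=0$, the total variation distance between $P^n$ and $Q^n$ tends to zero. If $I>0$, Le Cam's third lemma gives the limit $\mathcal N(I/2,I)$ under $Q^n$, and the Neyman--Pearson lemma gives the bound.

The hazards constructed for Lemma~\ref{lem:lf} depend on $X$ only through $g$, $\eta$, $u_w$ and $\kappa$. For independent covariates, $u_w$ involves only the covariates entering $\eta$. This proves the last statement.
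\end{proof}

\subsection{Proof of Theorem \ref{thm:recover}}

\begin{proof}
Write $S=S_{\lambda_0}$. For each $j\in S$, Assumption~\ref{as:haz} holds with $A=A_j=\sgn(\beta_j)X_j$, and Assumption~\ref{as:rich} holds with $\varepsilon_n\le1/n$. The score is $\psi_j^*=(b-\Gamma t/2)_+A_j$. Since $sb\le K$ and $s\to\infty$, we have $b\to0$ and $\E g(Z)=(\cosh b)^{s-1}\to1$. Therefore
\[
I_n=2\rho^3\log s\,\{1+o(1)\},\qquad nb^4=\cO(b\log s)\to0 .
\]

(a) Let $Q_j$ be the law from Lemma~\ref{lem:lf} for covariate $j$. Put $\ell_j=dQ_j/dP-1$ and $L_j=dQ_j^n/dP^n$. The event $\mathcal E$ that the rule returns $S$ is a false selection under $H_j$, so $Q_j^n(\mathcal E)\le\alpha+1/n$.

For distinct $j,k\in S$, we have $\E(A_jA_ke^{X^T\beta})=\sinh^2b\,\cosh^{s-2}b=\cO(b^2)$. Hence
\[
\E\ell_j\ell_k=\int_0^{h_b}(b-\Gamma t/2)^2\lambda(t)\{\E(A_jA_ke^{X^T\beta})+\cO(t)\}\,dt+\cO(b^4)=\cO(b^4),
\]
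and $\E L_jL_k=(1+\E\ell_j\ell_k)^n=1+o(1)$. By (\ref{ell}), under $Q_j^n$ the variable $\log L_j$ has mean $\rho^3\log s\,\{1+o(1)\}$ and variance $\cO(\log s)$. Fix $\rho'\in(\rho^3,1)$. Then $Q_j^n(L_j>s^{\rho'})\to0$ uniformly in $j$. So $\bar L=s^{-1}\sum_{j\in S}L_j1(L_j\le s^{\rho'})$ satisfies
\[
\E\bar L\to1,\qquad\E\bar L^2\le s^{\rho'-1}+1+o(1).
\]
Thus $\bar L\to1$ in $L_2(P^n)$, and $P^n(\mathcal E)\le\E(\bar L1_{\mathcal E})+o(1)\le\alpha+o(1)$.

(b) Choose $n_1=o(n)$ with $n_1b^2/\log p\to\infty$. Apply (\ref{screen}) to $n_1$ observations, with $\alpha$ replaced by $1/p$. As in the proof of Theorem~\ref{thm:select}(c), with probability tending to one $\widetilde S=S$ and the averages have the signs of the $\beta_j$. Fix $\vartheta\in(0,1)$ with $(1-\vartheta)\rho^3>1$. Using the estimated signs, form $E_j=\prod_{i>n_1}\{1+\vartheta U_i(\psi_j^*)\}$, whose factors are positive for large $n$. Return $\widetilde S$ if $E_j\ge1/\alpha$ for all $j\in\widetilde S$, and the empty set otherwise.

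If $\widetilde S$ contains an inactive covariate, fix one such $j$. A false selection requires $E_j\ge1/\alpha$, which has probability at most $\alpha$ by Lemma~\ref{lem:valid}. For the power, use the expansion $(1+\vartheta U)^{-1/\vartheta}=1-U+(1+\vartheta)U^2/2+\cO(bU^2)$. Given correct screening, Markov's inequality and Lemma~\ref{lem:mom} yield
\[
\Pp(E_j<1/\alpha)\le\alpha^{-1/\vartheta}\exp\big[-(1-\vartheta)I_n\{1+o(1)\}/2\big]=o(1/s).
\]
A union bound over $j\in S$ completes the proof.
\end{proof}

\subsection{Proof of Theorem \ref{thm:ph}(a)}

\begin{proof}
For $Q\in\cP^{\rm ph}$, let $F_1^Q(t)=Q(Y\le t,\Delta=1)$, $F_2^Q(t)=Q(Y\le t,\Delta=0)$, and $y^Q(t)=(\int_0^t\lambda,\int_0^tc)$. For $y\in\mathbb C^2$, put $e_y=\exp\{-y_1g(X)-y_2k(X)\}$ and
\[
M_1(y)=\E(ge_y),\qquad M_2(y)=\E(ke_y),\qquad B(y)=\E(W_jge_y)/M_1(y).
\]
Then $dF_r^Q=M_r(y^Q)\,dy_r^Q$. The mean of $W_j$ given an observed failure at $t$ is $\bar W^Q(t)=B\{y^Q(t)\}$, and $B(0)=0$ under $H_j$. On the polydisc $\mathbb D=\{\max_r|y_r|\le e^{-K}/8\}$ we have $|e_y-1|<1/2$, and so $|M_r|\ge e^{-K}/2$. Hence $1/M_r$ and $B$ are analytic, bounded and Lipschitz on $\mathbb D$, with constants depending only on $K$.

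\emph{The test.} Let $t_1<t_*/2$ be a small constant, let $\|\cdot\|$ be the supremum norm on $[0,t_1]$, and put $D=\lceil\log_2n\rceil$. Sums below run over subjects with $\Delta_i=1$ and $Y_i\le t_1$. If they have at most $D$ distinct failure times, accept. Otherwise, let $\omega=(\omega_i)$ be the vector of least Euclidean norm such that $\sum\omega_iq(Y_i)=q(0)$ for all polynomials $q$ of degree at most $D$. Let $\widehat F_r$ be the empirical version of $F_r$. Accept if and only if some $Q\in\cP^{\rm ph}$ satisfying $H_j$ has
\begin{equation}\label{feasible}
\max_r\|\widehat F_r-F_r^Q\|<\sqrt{\frac{\log(8/\alpha)}{2n}},\qquad\Big|\sum\omega_i\{W_{ij}-\bar W^Q(Y_i)\}\Big|<\sqrt{8\log(4/\alpha)}\,\|\omega\|_2 .
\end{equation}
The triples $(F_1^Q,F_2^Q,\bar W^Q)$ lie in a separable space of continuous functions, so the test is measurable. Suppose the true law $Q$ satisfies $H_j$. The first inequality fails with probability at most $\alpha/2$, by the bound $\Pp(\|\widehat F_r-F_r^Q\|\ge x)\le2e^{-2nx^2}$ \citep{massart}. The second fails with probability at most $\alpha/2$, by Hoeffding's inequality given all $(Y_i,\Delta_i)$. The level is therefore $\alpha$.

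\emph{Null laws that fit the data are nearly analytic.} Let $P\in\mathcal A(b)$. Let $Q$ satisfy $H_j$ and $\max_r\|F_r^Q-F_r^P\|=\cO(n^{-1/2})$, and let $M_r$ and $B$ be the functions belonging to $Q$. The derivatives $(F_r^P)'$ are analytic and bounded on $|t|\le t_*$. For small $t_1$, Picard iteration therefore gives an analytic solution $\tilde y$, defined on $|t|\le2t_1$ with values in $\mathbb D$, of
\[
\tilde y_r'=(F_r^P)'/M_r(\tilde y),\qquad\tilde y(0)=0 .
\]
Until $y^Q$ leaves $\mathbb D$, we have $y_r^Q\le2e^KF_r^Q=\cO(t_1+n^{-1/2})$. So $y^Q$ stays in $\mathbb D$ on $[0,t_1]$ for large $n$. Now
\[
y_r^Q(t)-\tilde y_r(t)=\int_0^t\Big\{\frac1{M_r(y^Q)}-\frac1{M_r(\tilde y)}\Big\}dF_r^Q+\int_0^t\frac{d(F_r^Q-F_r^P)}{M_r(\tilde y)} .
\]
Integration by parts shows that the last term is $\cO(n^{-1/2})$. Gronwall's inequality, with respect to the measure $dF_1^Q+dF_2^Q$ of mass at most one, gives $\|y^Q-\tilde y\|=\cO(n^{-1/2})$. Hence $\bar W^Q=B(\tilde y)+\cO(n^{-1/2})$ on $[0,t_1]$.

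Both $B(\tilde y)$ and $\bar W^P$ are analytic and bounded on $|t|\le2t_1$. Their Taylor polynomials of degree $D$ therefore have error $\cO(2^{-D})$ on $[0,t_1]$. Since $B\{\tilde y(0)\}=0$ and $\|\omega\|_1\le\sqrt n\|\omega\|_2$, we obtain, uniformly over such $Q$,
\begin{equation}\label{extrap}
\sum\omega_i\{\bar W^P(Y_i)-\bar W^Q(Y_i)\}=\bar W^P(0)+\cO(\|\omega\|_2).
\end{equation}

\emph{Power.} Let $\varphi=(\varphi_0,\dots,\varphi_D)^T$ be the Legendre basis on $[0,t_1]$, and put $\widehat\Sigma=n^{-1}\sum\varphi(Y_i)\varphi(Y_i)^T$. Since $(F_1^P)'$ is bounded away from zero on $[0,t_1]$, so are the eigenvalues of $\E\widehat\Sigma$. The Frobenius norm of $\widehat\Sigma-\E\widehat\Sigma$ is $\cO_P(D^2/\sqrt n)$. Hence, with probability tending to one,
\[
\|\omega\|_2^2=n^{-1}\varphi(0)^T\widehat\Sigma^{-1}\varphi(0)=\cO(D^2/n).
\]
With probability at least $1-\alpha'/2$, (\ref{feasible}) holds with $(P,\alpha'/2)$ in place of $(Q,\alpha)$. If the test accepts on these two events, then (\ref{extrap}) applies and gives $|\bar W^P(0)|=\cO(D/\sqrt n)$. But $|\bar W^P(0)|\ge e^{-2K}|\beta_j|/K$ by (\ref{cov}). This is a contradiction when $K_3$ is large.
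\end{proof}

\subsection{Proof of Theorem \ref{thm:ph}(b)}

\begin{proof}
Let $m=\lceil(\epsilon_1\log n)^{1/2}\rceil$, for a small constant $\epsilon_1$, and put $\gamma(t)=t+\{t/(2\tau)\}^m$. Derivatives of $\gamma(t)$ and $\gamma(t)/t$ of any fixed order are bounded on $[0,\tau]$, uniformly in $m$. The point of this choice is that bivariate polynomials of degree $\cO(m)$, restricted to the curve $(t,\gamma(t))$, produce all polynomials in $t$ of degree below $m^2$.

\emph{The alternative.} Let $\nu$ be the uniform density on $[1-\delta,1+\delta]$, with Laplace transform $M(y)=e^{-y}\sinh(\delta y)/(\delta y)$. Let $P$ be the Cox model with $X^T\beta=bX_j$, baseline survival function $M(t)$, and independent censoring with survival function $M\{\gamma(t)\}$. For small fixed $\delta$ and large $n$, both baseline hazards are analytic and within $1/2$ of $1$ on $|t|\le\tau$. Thus $P\in\mathcal A(b)$. Given $X_j=a$, the survival function of $Y$ and the failure sub-density are
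\[
M(t)M(\gamma)+b\,r_a(t)\qquad\text{and}\qquad-M'(t)M(\gamma)+b\,f_a(t).
\]
Here $r_a(0)=0$, and $r_a$ and $f_a$ have uniformly bounded derivatives of each fixed order.

\emph{The null.} Given $X$ with $X_j=a$, draw $(g,k)$ from the density $\nu(g)\nu(k)+b\,\zeta_a(g,k)$, and use the failure hazard $g$ and the censoring hazard $\gamma'(t)k$. To define $\zeta_a$, put $J=3m+2$ and let $\phi$ be the density of one plus a sum of $J$ independent uniform variables on $[-\delta/J,\delta/J]$. Then $\|\phi^{(i)}\|_\infty\le(J/\delta)^{i+1}$ for $i\le3m$. Let $\widehat\phi$ be its Laplace transform. The function $\Psi(t)=\widehat\phi(t)\widehat\phi\{\gamma(t)\}$ is bounded away from zero on $[0,\tau]$ and has uniformly bounded derivatives of each fixed order.

Let $q_1$ and $q_2$ be polynomials, to be chosen, of degrees at most $m$ and $m^2-1$. Obtain $\bar q_2(y_1,y_2)$ from $q_2$ by replacing each monomial $t^{i+ml}$, where $0\le i,l<m$, with $y_1^i\{(2\tau)^m(y_2-y_1)\}^l$. Then $\bar q_2(t,\gamma(t))=q_2(t)$. Define
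\[
\Pi(y_1,y_2)=y_2\big[q_1(y_1)+\{y_2-\gamma(y_1)\}\bar q_2(y_1,y_2)\big],\qquad\zeta_a=\Pi(\partial_g,\partial_k)\,\phi(g)\phi(k).
\]
The degree of $\Pi$ is at most $3m$, and the Laplace transform of $\zeta_a$ is $\Pi(y_1,y_2)\widehat\phi(y_1)\widehat\phi(y_2)$. Evaluate this transform, and minus its $y_1$-derivative, at $(t,\gamma(t))$. This shows that the survival function and failure sub-density have the same form as under $P$, with $r_a$ and $f_a$ replaced by
\[
\tilde r_a=\gamma\Psi q_1,\qquad\tilde f_a=-\gamma\,\widehat\phi(\gamma)\,(\widehat\phi q_1)'+\gamma\gamma'\Psi q_2 .
\]

\emph{Choice of the polynomials.} Apply Jackson's theorem to the second derivative of the smooth function $r_a/(\gamma\Psi)$, and integrate twice. This gives $q_1$ within $\cO(m^{-2})$ of that function in $C^2[0,\tau]$. Hence $\tilde r_a-r_a$ and its derivative are $\cO(m^{-2})$. The function
\[
H=\frac{f_a+\gamma\,\widehat\phi(\gamma)\,(\widehat\phi q_1)'}{(\gamma/t)\,\gamma'\,\Psi}
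\]
is bounded and has a bounded derivative. So some polynomial $q$ of degree at most $m^2$ is uniformly within $\cO(m^{-2})$ of $H$. Using the Legendre basis on $[0,\tau]$, put
\[
\Omega(t)=\sum_{l\le m^2}\varphi_l(0)\varphi_l(t)\Big/\sum_{l\le m^2}\varphi_l(0)^2 .
\]
Then $\Omega(0)=1$, $|\Omega|\le1$ and $\|\Omega\|_{L_2}=\sqrt\tau/(m^2+1)$. Define $q_2$ by $tq_2(t)=q(t)-q(0)\Omega(t)$. Then $\tilde f_a-f_a=(\gamma/t)\gamma'\Psi\,(tq_2-H)$ has $L_2$ norm $\cO(m^{-2})$.

\emph{The construction is a latent null.} The polynomials $q_1$ and $tq_2$ are bounded on $[0,\tau]$, so the absolute coefficients of $\Pi$ sum to at most $e^{\cO(m^2)}$. With the bounds on $\phi^{(i)}$, this gives $\|\zeta_a\|_\infty\le e^{\cO(m^2)}\le n^{1/4}$ for small $\epsilon_1$. Since $bn^{1/4}\to0$, the perturbed density is nonnegative for large $n$. Since $\Pi$ is divisible by $y_2$, we have $\int\zeta_a\,dk=0$. Thus $g$ has density $\nu$ for every $a$. Splitting $V$ into two independent uniform variables, we can write $g$ as a function of $V$ and $k$ as a function of $(X_j,V)$. We obtain a latent null $Q$, and the laws produced from it by Lemma~\ref{lem:hide} belong to $\cP^{\rm ph}$.

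\emph{Conclusion.} The censoring sub-density is minus the derivative of the survival function of $Y$, minus the failure sub-density. So both sub-densities of $Q$ are within $\cO(b/m^2)$ of those of $P$ in $L_2$, and the atoms at $\tau$ differ by $\cO(b/m^2)$. Under $P$, all three are bounded away from zero. Therefore
\[
\chi^2(Q,P)=\cO(b^2/m^4)=\cO(b^2/\log^2n)=o(1/n),
\]
and the total variation distance between $Q^n$ and $P^n$ tends to zero. By Lemma~\ref{lem:hide}, every level $\alpha$ test has power at most $\alpha+o(1)$ at $P$.
\end{proof}

\end{document}
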